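\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Pn}{\mathbf{P}}
\newcommand{\Pu}{\mathbf{P}_{\text{uni}}}
\newcommand{\Pp}{\mathbf{P}_{\text{plant}}}
\newcommand{\Ppp}{\mathbf{P}_{\text{plant},\pi}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Detection of Planted Flat Satisfiability\\ with Fewer Samples and Arbitrary Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berthet and Ellenberg showed that a solution planted among random flats of codimension $k$ in $\F^n$ can be detected in polynomial time from about $2^k\log(2)\,n^k$ flats. We show that $O_k(n^k/D^{k-1})$ flats suffice in time $(en/D)^{O(D)}$, for all $k\le D\le n$. In particular, $\gamma n^k$ flats suffice in polynomial time for every $\gamma>0$. This holds even if an adversary chooses the directions of the flats, and only their positions are random. We extend the method to recovery and to light planting. A reduction from learning parity with low noise shows that, under an exponential hardness hypothesis, the running time for detection is optimal up to a logarithmic factor in the exponent.
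\end{abstract}

\section{Introduction}

In many high-dimensional testing problems, the known efficient procedures need far more data than an exhaustive search does. Random satisfiability \citep{Fei02} and sparse principal component detection \citep{BerRig13} are standard examples. To understand such a gap, one would like to know how much computation is needed at each sample size inside it, and how much the answer depends on the exact distribution of the data.

\citet{BerEll19} introduced a problem of this kind over a finite field. One observes $m$ flats of codimension $k$ in $\F^n$, and must decide whether they are uniformly random or were drawn so as to avoid a hidden point. They located the statistical threshold at $m=\Delta_k n$, where $\Delta_k=\log(1/2)/\log(1-2^{-k})$. Their algorithmic result (Theorem~9 there), based on the linearization of \citet{AroGe11}, is a polynomial-time test for $m=\Delta n^k$ with $\Delta>\Delta_k$. They asked whether a linear sample size can be reached in polynomial time. Their reduction from learning parity with noise (LPN) applies to a lightly planted variant. For the original problem, their lower bound is restricted to statistical algorithms.

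Trade-offs between degree and number of equations have since been proved for other polynomial systems. \citet{HsiKot22} treat refutation over the reals, and \citet{Una23a,Una23b} distinguishes the output of any low-degree polynomial map from a uniform vector. In these works each equation has its own independent random constant term, which the equation of a flat does not. The closest result is that of \citet{KMOSW26}, who solve binary-error LWE over $\mathbb F_q$, for a fixed prime $q\ge3$, in time $(m/n)^{O(\lceil n^2/m\rceil)}$. Their equations are quadratic and built from uniformly random linear forms. They show that the top-degree parts of these equations generate all monomials of some degree.

We prove here that a test of degree $D$ succeeds for flat satisfiability as soon as
$$m\ge 4(2e)^k\, n^k/D^{k-1}\,,$$
for all $k$ and with \emph{no assumption on the linear forms} defining the flats. Even for uniform flats, this improves the polynomial-time sample size of Berthet and Ellenberg by an arbitrary constant factor, and gives subexponential time whenever $m/n\to\infty$. For arbitrary forms, the top-degree parts need not generate all monomials: if every flat has $x_1$ among its forms, they are all multiples of $x_1$. We use instead the fact that the indicators of the $2^k$ translates of a flat have degree $k$, while their sum has degree $0$. To turn this drop in degree into a bound on $m$, we follow \citet{KMOSW26} in combining the Kruskal--Katona theorem with a drift argument on a codimension.

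Semirandom models of this type are well studied for constraints on few variables, where spectral methods apply \citep{Fei07,GKM22,GHKM23}, and were recently considered for dense linear equations \citep{KLM26}. For flats, we also obtain recovery under arbitrary directions, and a test that tolerates light planting. Finally, we reduce low-noise LPN to the original detection problem. This gives a conditional negative answer to the question of Berthet and Ellenberg, for all tests.

Section~\ref{SEC:desc} presents the models and Section~\ref{SEC:relax} the tests. The main result, Theorem~\ref{THM:main}, is in Section~\ref{SEC:detect}, together with recovery. Light planting is treated in Section~\ref{SEC:light} and lower bounds in Section~\ref{SEC:hard}. The appendix contains the proofs.

\section{Problem description}
\label{SEC:desc}

\subsection{Uniform and planted flats}

Throughout, $2\le k\le D\le n$, and logarithms are natural. In asymptotic statements $k$ is fixed. An instance is a list $V=(V_1,\ldots,V_m)$ of flats
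$$V_j=\{x\in\F^n:\ell_j(x)=\eps_j\}\,.$$
The \emph{direction} $\ell_j=(\ell_{j,1},\ldots,\ell_{j,k})$ consists of linearly independent linear forms, and $\eps_j\in\F^k$ is the \emph{shift}. The input is the list of pairs $(\ell_j,\eps_j)$. We call $V$ \emph{satisfiable} if some point lies on none of the flats.

Under $q_0$, the direction and shift of a flat are independent and uniform. Under $q_x$, the direction $\ell$ is uniform and the shift is uniform on $\F^k\setminus\{\ell(x)\}$. For $\pi\in(0,1]$, let $q_{x,\pi}=(1-\pi)q_0+\pi q_x$, and
$$\Pu=q_0^{\otimes m}\,,\qquad \Ppp=2^{-n}\sum_{x\in\F^n}q_{x,\pi}^{\otimes m}\,.$$
The planted distribution $\Pp$ is the case $\pi=1$, and light planting is the case $\pi<1$.

\subsection{Flats with arbitrary directions}

For $0<p\le 2^{-k}$, let $\cP_p$ be the class of distributions on instances such that
\begin{equation}
\label{EQ:class}
\Pn(\eps_j=a\mid \ell_1,\eps_1,\ldots,\ell_{j-1},\eps_{j-1},\ell_j)\ge p\qquad\text{for all } j\in[m],\ a\in\F^k\,.
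\end{equation}
The class $\cP_{2^{-k}}$ contains $\Pu$. It also allows an adversary to choose each direction after seeing the previous flats, before a uniform shift is drawn. If one starts from any instance and flips each bit of each shift independently with probability $\theta\le1/2$, the resulting distribution is in $\cP_{\theta^k}$. We consider the composite testing problem
\begin{eqnarray*}
H_0&:&V\sim\Pn\ \text{ for some }\Pn\in\cP_p\\
H_1&:&V\text{ is satisfiable.}
\end{eqnarray*}
A test for this problem distinguishes in particular $\Pu$ from $\Pp$.

\section{A hierarchy of relaxations}
\label{SEC:relax}

Let $R_d$ be the space of functions $\F^n\to\F$ of degree at most $d$. For $1\le d\le n$, its dimension is $N_d=\sum_{i\le d}\binom ni\le(en/d)^d$. The indicator $\one_{V_j}=\prod_i(\ell_{j,i}+\eps_{j,i}+1)$ belongs to $R_k$.

Call a subspace $W\subset R_D$ \emph{closed} if $gf\in W$ for all $g\in R_1$ and $f\in W\cap R_{D-1}$. In that case $fR_{D-d}\subset W$ for every $f\in W\cap R_d$, so $1\in W$ if and only if $W=R_D$. Let $W_D(V)$ be the smallest closed subspace containing all the $\one_{V_j}$, and define the test
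$$\psi_D(V)=\one\{1\notin W_D(V)\}\,.$$
This is the degree-$D$ polynomial calculus of \citet{CEI96}, a relative of the XL algorithm \citep{CKPS00}. The test of Berthet and Ellenberg is obtained by replacing $W_D(V)$ with the linear span of the indicators. The following facts are standard.

\begin{lemma}
\label{LEM:compute}
Every function in $W_D(V)$ vanishes outside $\bigcup_jV_j$. A basis of $W_D(V)$, containing a basis of $W_D(V)\cap R_d$ for each $d$, can be computed in time $O((m+nN_D)N_D^2)$.
\end{lemma}

For a subspace $U\subset R_D$, write $\rk_W(U)=\dim\,(U+W)/W$. Let $A$ be a space of linear forms, and let $y_1,\ldots,y_t$ be affine functions whose linear parts form a basis of $A$. Put $y_S=\prod_{i\in S}y_i$. The space $R_d(A)=\spn\{y_S:|S|\le d\}$ depends only on $A$. Order the subsets of $[t]$ by size, and break ties by the value of $\sum_{i\in S}2^i$. A set $S$ with $|S|\le D$ is \emph{standard} if
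$$y_S\notin W+\spn\{y_T:T\prec S\}\,.$$

\begin{lemma}
\label{LEM:standard}
Let $W$ be closed, and let $f_d$ be the number of standard sets of size $d$.
\begin{itemize}
\item For $d\le D$, the $y_S$ with $S$ standard and $|S|\le d$ form a basis of $(R_d(A)+W)/W$.
\item For $1\le d\le i\le D$, we have $f_i\le f_d^{\,i/d}$.
\end{itemize}
\end{lemma}

The next lemma measures the effect of one more flat, whose direction is fixed.

\begin{lemma}
\label{LEM:parallel}
Let $W$ be closed, and let $\ell$ be a direction whose forms belong to $A$. For $a\in\F^k$, let $W_a$ be the smallest closed subspace containing $W$ and $\one\{\ell=a\}$, and set
$$\delta_a=\rk_W(R_D(A))-\rk_{W_a}(R_D(A))\,.$$
For every $B\subset\F^k$,
$$\sum_{a\in B}\delta_a\ \ge\ \rk_W\big(\one\{\ell\in B\}\,R_{D-k}(A)\big)\,.$$
\end{lemma}

For detection we take $B=\F^k$, and the right-hand side does not depend on $\ell$. For recovery, one shift is forbidden, and we take for $B$ an affine hyperplane that misses it.

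\section{Detection of planted flat-satisfiability}
\label{SEC:detect}

\subsection{Sample size and running time}

By Lemmas~\ref{LEM:standard} and~\ref{LEM:parallel}, a new flat with a random shift reduces a codimension $r$ by an amount of order at least $p\,r^{1-k/D}/k$ on average. These gains are added up as follows.

\begin{lemma}
\label{LEM:drift}
Let $N\ge r_0\ge r_1\ge\cdots\ge r_s\ge0$ be random integers adapted to a filtration $(\cF_j)$, and let $h$ be positive and nondecreasing on $[N]$. Suppose that, whenever $r_{j-1}>0$,
$$\E\Big[\min\Big(1,\frac{r_{j-1}-r_j}{h(r_{j-1})}\Big)\,\Big|\,\cF_{j-1}\Big]\ge p\,.$$
If $ps\ge 2H$, where $H=\sum_{u=1}^N1/h(u)$, then $\Pn(r_s>0)\le e^{-ps/8}$.
\end{lemma}

\begin{theorem}
\label{THM:main}
For every satisfiable $V$, we have $\psi_D(V)=1$. If
$$m\ \ge\ \frac{4D}{p}\Big(\frac{en}{D}\Big)^k\,,$$
then
$$\sup_{\Pn\in\cP_p}\Pn(\psi_D=1)\le e^{-pm/8}\,.$$
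\end{theorem}

Choosing $D$ as a function of $m$ gives a test at every sample size above the statistical threshold.

\begin{corollary}
\label{COR:time}
Fix $k$ and $\Delta>\Delta_k$. For all $m\ge\Delta n$, there is a deterministic test that accepts every satisfiable instance, accepts with probability $e^{-\Omega(m)}$ under every $\Pn\in\cP_{2^{-k}}$, and runs in time
$$(m/n)^{O(\lceil (n^k/m)^{1/(k-1)}\rceil)}\,.$$
\end{corollary}

The time is polynomial for $m=\gamma n^k$, for any fixed $\gamma>0$. It is $\exp(O(n^{\tau}\log n))$ for $m=n^{k-(k-1)\tau}$ with $0<\tau<1$.

\subsection{Recovery of the planted assignment}

With arbitrary directions, the planted point $x^*$ need not be identifiable, as some coordinates may appear rarely or never. One can still ask for the values $\ell_j(x^*)$. Call the flat $V_j$ \emph{resolved} if, for each $i\in[k]$, one of $\ell_{j,i}$ and $\ell_{j,i}+1$ belongs to $W_D(V)$. By Lemma~\ref{LEM:compute}, this certifies the value of $\ell_j$ at every satisfying point. Let $\hat x$ be any common zero of the affine functions in $W_D(V)$, found by solving a linear system.

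\begin{theorem}
\label{THM:recovery}
Fix any $x^*\in\F^n$ and any directions $\ell_1,\ldots,\ell_m$. Let the shifts be independent, with $\eps_j\ne\ell_j(x^*)$ and $\Pn(\eps_j=a)\ge p$ for all $a\ne\ell_j(x^*)$. Set
$$s=\Big\lceil\frac{8n}{p}\Big(k\Big(\frac{en}{D}\Big)^{k-1}+2\log^2(2n)\Big)\Big\rceil\,.$$
With probability at least $1-e^{-ps/8}$, all but at most $s$ flats are resolved, and $\hat x$ lies on at most $s$ flats.

Under $\Pp$, with $p=2^{-k}$ and $m\ge2s$, we have $\hat x=x^*$ with probability tending to $1$.
\end{theorem}

The number of exceptions does not grow with $m$. For $D\le n/\log^2n$, it is of the same order as the sample size in Theorem~\ref{THM:main}. Thus $\hat x$ satisfies a fraction $1-o(1)$ of the constraints once $m$ is of larger order than that sample size. This is the type of guarantee obtained by \citet{GHKM23} for constraints on few variables.

\section{Detection under light planting}
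\label{SEC:light}

The guarantee for $\psi_D$ is lost if a single flat contains the planted point. However, the error probability in Theorem~\ref{THM:main} is small enough for a union bound over a few deleted flats. Let
$$m_D=D+\lceil16D(2en/D)^k\rceil\,.$$
The test $\tilde\psi_D$ keeps the first $m_D$ flats. It accepts if one can remove $D$ of them so that $\psi_D$ accepts the rest.

\begin{theorem}
\label{THM:light}
Let $m\ge m_D$. The test $\tilde\psi_D$ runs in time $(en/D)^{O(kD)}$, and accepts whenever some point lies on at most $D$ of the first $m_D$ flats. Moreover,
\begin{itemize}
\item for all $\Pn\in\cP_{2^{-k}}$, we have $\Pn(\tilde\psi_D=1)\le e^{-n}$;
\item if $1-\pi\le\frac1{100}\big(\frac{D}{en}\big)^k$, then $\Ppp(\tilde\psi_D=0)\le2^{-D}$.
\end{itemize}
\end{theorem}

The conditions on $m$ and $\pi$ both hold when $D\ge C_k\Lambda$, for a constant $C_k$ and
$$\Lambda=\Big(\frac{n^k}{m}\Big)^{1/(k-1)}+n(1-\pi)^{1/k}\,.$$
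We show next that, conditionally, both terms of $\Lambda$ are needed.

\section{Computational limits}
\label{SEC:hard}

In the problem $\mathrm{LPN}_\eta$, an oracle returns independent pairs $(\varphi,b)$, where $\varphi$ is a uniform linear form on $\F^n$. Either $b$ is an independent uniform bit, or $b=\varphi(x)+\xi$ for a fixed unknown $x$ and independent noise $\xi\sim\mathrm{Ber}(\eta)$. To solve the problem is to tell these cases apart, with error at most $1/3$ in each. Algorithms may toss biased coins at unit cost.

The reduction of \citet[Lemma~12]{BerEll19} uses one pair per flat and gives $\pi=1-2\eta$. Using $k$ pairs brings $\pi$ much closer to $1$.

\begin{lemma}
\label{LEM:LPN}
Let $\eta<1/2$. With $O(k)$ oracle calls and polynomial time in expectation, one can produce a flat whose law is $q_0$ in the first case and $q_{x,\pi_0}$ in the second, where $\pi_0=1-(2\eta)^k$.
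\end{lemma}

Earlier reductions from LPN to structured noise include those of \citet{BLMZ19}, \citet{LWYY24} and \citet{GMR24}. To reach $\pi>\pi_0$, and in particular $\pi=1$, we write $q_{x,\pi}$ as a signed mixture of $q_{x,\pi_0}$ and $q_0$. This device is known from learning with noisy labels \citep{NDRT13} and from quantum error mitigation \citep{TBG17}.

\begin{theorem}
\label{THM:LPN}
Suppose that a test $\psi$ on $m$ flats runs in time $T$ and satisfies $\Pu(\psi=1)\vee\Ppp(\psi=0)\le1/3$. Then, for every $\eta\le1/4$, $\mathrm{LPN}_\eta$ can be solved in expected time
$$(T+m)\,n^{O(1)}\exp\Big(8m\big[(2\eta)^k-(1-\pi)\big]_+\Big)\,.$$
\end{theorem}

Take $\pi=1$. A polynomial-time test with $m=O(n^{k/2})$ would solve LPN in polynomial time at the noise rate $n^{-1/2}$ used by \citet{Ale03}. This range includes the linear regime for every $k\ge2$. If LPN has no polynomial-time algorithm at the rate $\log^2(n)/n$, as assumed by \citet{BLVW19}, then $m=O(n^k/\log^{2k-1}n)$ is ruled out as well.

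For a sharper statement, we assume that searching for $n$ noise-free equations is essentially the best method at low noise. This is consistent with the algorithm of \citet{BKW03}, which takes time $2^{O(n/\log n)}$.

\medskip
\noindent\textbf{Hypothesis (L).} There is $c>0$ such that, whenever $\eta n/\log n\to\infty$ and $\eta\le1/\log n$, every algorithm for $\mathrm{LPN}_\eta$ takes expected time at least $e^{c\eta n}$ for large $n$.

\begin{theorem}
\label{THM:tight}
Assume {\rm(L)} and fix $k$. Let $m\le n^{O(1)}$ and $\pi\in(0,1]$ be such that $\Lambda/\log n\to\infty$ and $\Lambda\le n/\log n$. For testing $\Pu$ against $\Ppp$,
\begin{itemize}
\item some test with errors tending to $0$ runs in time $\exp(O(\Lambda\log(n/\Lambda)))$;
\item every test with errors at most $1/3$ takes time $\exp(\Omega(\Lambda))$.
\end{itemize}
Only the second statement uses {\rm(L)}.
\end{theorem}

For $\pi=1$, polynomial time is therefore possible with $\gamma n^k$ flats and, under (L), impossible with $o(n^k/\log^{k-1}n)$ flats. We do not know whether it is possible with $o(n^k)$ flats.

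\appendix
\section{Technical proofs}

\begin{proof}[Proof of Lemma~\ref{LEM:compute}]
If $x$ lies on no flat, the functions of $R_D$ that vanish at $x$ form a closed subspace containing the indicators. This gives the first claim.

For the second, maintain a basis with distinct leading monomials, in an order that refines the degree, and a queue that initially holds the indicators. Reduce each element of the queue by the basis, in time $O(N_D^2)$. Add any nonzero remainder to the basis and, if its degree is less than $D$, add its products with $x_1,\ldots,x_n$ to the queue. At most $m+nN_D$ elements are processed, all of them in $W_D(V)$. Since leading monomials are distinct, an element of the final span of degree at most $d$ is a sum of basis elements of degree at most $d$. The final span is therefore closed, and equals $W_D(V)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:standard}]
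The standard sets of size at most $d$ are those selected greedily from an ordered spanning family of $(R_d(A)+W)/W$, so they give a basis.

We show next that subsets of standard sets are standard. Let $S$ be nonstandard with $|S|<D$, and let $i\notin S$. Some $w\in W$ is the sum of $y_S$ and of terms $y_T$ with $T\prec S$. As $w\in R_{D-1}$, we have $y_iw\in W$. Moreover $y_iy_T=y_{T\cup\{i\}}$, since $y_i^2=y_i$. If $i\in T$ or $|T|<|S|$, then $T\cup\{i\}$ has fewer elements than $S\cup\{i\}$. Otherwise, adding $i$ preserves the tie-breaking order. In all cases $T\cup\{i\}\prec S\cup\{i\}$, so $S\cup\{i\}$ is nonstandard.

We use the Kruskal--Katona theorem in the form of \citet[Exercise~13.31(b)]{Lov93}: if a family consists of $\binom zi$ sets of size $i$, with $z\ge i$ real, then at least $\binom z{i-1}$ sets of size $i-1$ are contained in one of its members. Let $i\ge2$ and $f_i\ge1$, and write $f_i=\binom zi\ge(z/i)^i$. Then
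$$f_{i-1}\ge\binom z{i-1}=\frac{i\,f_i}{z-i+1}\ge\frac iz\,f_i\ge f_i^{1-1/i}\,.$$
Hence $f_i^{1/i}$ is nonincreasing in $i\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:parallel}]
Let $U_a=\one\{\ell=a\}R_{D-k}(A)$. This space is contained in $R_D(A)$, and in $W_a$ because $W_a$ is closed. Its image modulo $W$ thus lies in the kernel of the surjection
$$(R_D(A)+W)/W\longrightarrow(R_D(A)+W_a)/W_a\,.$$
This kernel has dimension $\delta_a$, so $\delta_a\ge\rk_W(U_a)$. Since $\one\{\ell\in B\}=\sum_{a\in B}\one\{\ell=a\}$, we have
$$\one\{\ell\in B\}R_{D-k}(A)\subset\sum_{a\in B}U_a\,.$$
The claim follows by subadditivity of $\rk_W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:drift}]
Let $X_j$ be the minimum in the statement when $r_{j-1}>0$, and $X_j=1$ otherwise. On the event $\{r_s>0\}$, monotonicity of $h$ gives
$$\sum_{j=1}^sX_j\le\sum_{j=1}^s\ \sum_{r_j<u\le r_{j-1}}\frac1{h(u)}\le H\le\frac{ps}2\,.$$
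For $X\in[0,1]$ we have $e^{-X}\le1-(1-1/e)X$. Conditioning successively yields $\E\exp(-\sum_jX_j)\le e^{-(1-1/e)ps}$. By Markov's inequality,
$$\Pn(r_s>0)\le e^{-(1/2-1/e)ps}\le e^{-ps/8}\,.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
The first claim follows from Lemma~\ref{LEM:compute}. For the second, let $r_j$ be the codimension of $W_D(V_1,\ldots,V_j)$ in $R_D$, so that $\psi_D=1$ if and only if $r_m>0$. Let $\cF_j$ be generated by the first $j$ directions and shifts. Take for $A$ the space of all linear forms, and set
$$h(r)=\frac{r^{1-k/D}}{k+1}\,.$$

Condition on $\cF_{j-1}$ and $\ell_j$. Write $W=W_D(V_1,\ldots,V_{j-1})$, and suppose that $r=r_{j-1}>0$. Then $1\notin W$, so $\rho=\rk_W(R_{D-k})$ is at least $1$. We claim that $\rho\ge h(r)$. This is clear if $D=k$. If $d=D-k\ge1$, Lemma~\ref{LEM:standard} gives $f_d\le\rho$ and
$$r=\rho+\sum_{i=d+1}^Df_i\le(k+1)\rho^{D/d}\,,$$
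which implies the claim.

Lemma~\ref{LEM:parallel} with $B=\F^k$ now gives $\sum_a\delta_a\ge h(r)$, and hence
$$\sum_{a\in\F^k}\min\big(1,\delta_a/h(r)\big)\ge1\,.$$
We have $r_{j-1}-r_j=\delta_{\eps_j}$, and by \eqref{EQ:class} each value of $\eps_j$ has conditional probability at least $p$. The drift condition of Lemma~\ref{LEM:drift} follows.

Finally, $\sum_{u=1}^Nu^{\alpha-1}\le N^\alpha/\alpha$ for $0<\alpha\le1$, so that
$$H\le(k+1)\frac Dk\,N_D^{k/D}\le2D\Big(\frac{en}D\Big)^k\le\frac{pm}2\,.$$
Lemma~\ref{LEM:drift} applies with $s=m$ and $N=N_D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{COR:time}]
Let $D$ be the least integer with $D\ge k$ and $D^{k-1}\ge4(2e)^kn^k/m$. Then $D=O(\lceil(n^k/m)^{1/(k-1)}\rceil)$.

If $D\le n$, use $\psi_D$ and Theorem~\ref{THM:main}. We have $en/D\le(m/n)^{1/(k-1)}$, so $n\le N_D\le(m/n)^{D/(k-1)}$. The time in Lemma~\ref{LEM:compute} is then $(m/n)^{O(D)}$.

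If $D>n$, then $m=O(n)$, and we decide satisfiability by exhaustive search. This takes time $2^{O(n)}$, which is within the bound because $m/n>\Delta_k>2$. Under $\cP_{2^{-k}}$, the instance is satisfiable with probability at most $2^n(1-2^{-k})^m=e^{-\Omega(m)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:recovery}]
We may assume that $m>s$. For the analysis only, we reveal $s$ of the shifts one at a time, in an order that depends on those already seen. After $t$ steps, let $W^{(t)}$ be the smallest closed subspace containing the indicators of the revealed flats. Let $A_t$ be the span of the forms of the \emph{unrevealed} flats, and set
$$r_t=\rk_{W^{(t)}}(R_D(A_t))-1\,.$$
The functions of $W^{(t)}$ vanish at $x^*$, so $1\notin W^{(t)}$ and $r_t\ge0$. As $W^{(t)}$ grows and $A_t$ shrinks, $r_t$ is nonincreasing. If $r_s=0$, every form in $A_s$ is congruent to a constant modulo $W^{(s)}\subset W_D(V)$, and all the unrevealed flats are resolved. A resolved flat satisfies $\ell_j(\hat x)=\ell_j(x^*)\ne\eps_j$. It thus suffices to bound $\Pn(r_s>0)$.

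\emph{Counting standard sets.} Consider step $t$, and write $W$, $A$, $r$ for the values after step $t-1$. If $r=0$, reveal the first remaining shift. Otherwise, choose by a fixed rule a basis of $A$ among the forms of the unrevealed flats. Let the $y_i$ be these forms, with constants added so that $y_i(x^*)=0$. By Lemma~\ref{LEM:standard}, there are $r$ nonempty standard sets. Put $d=D-k+1$, and let $b$ be the sum of the sizes of the standard sets of size at most $d$. We claim that $b\ge n\,h(r)$, where
$$h(r)=\frac1n\min\Big(\frac{d\,r^{d/D}}{2k},\ \frac{r\log(nr)}{4\log(2n)}\Big)\,.$$

Suppose first that at least $r/2$ standard sets have size greater than $d$. Then $f_i\ge\max(1,r/(2k))$ for some $d<i\le D$. By Lemma~\ref{LEM:standard},
$$b\ge d f_d\ge d f_i^{d/D}\ge d\,r^{d/D}/(2k)\,.$$
Otherwise, the number $u$ of nonempty standard sets of size at most $d$ is at least $r/2$. Their mean size is $\sigma=b/u\ge1$. By Jensen's inequality,
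$$u\,(2n)^{-\sigma}\le\sum_{\emptyset\ne S\subset[n]}(2n)^{-|S|}\le e^{1/2}-1<1\,.$$
Therefore
$$\sigma\ge\max\Big(1,\frac{\log u}{\log(2n)}\Big)\ge\frac{\log(2nu)}{2\log(2n)}\ge\frac{\log(nr)}{2\log(2n)}\,,$$
and the claim follows from $b\ge r\sigma/2$.

\emph{Choosing a flat.} Since $\dim A\le n$, some index $i$ belongs to at least $h(r)$ standard sets of size at most $d$. Take the first such index. The corresponding monomials lie in $y_iR_{D-k}(A)$ and are independent modulo $W$, so
$$\rk_W(y_iR_{D-k}(A))\ge h(r)\,.$$
By construction, $y_i=\ell_{j,i'}+\ell_{j,i'}(x^*)$ for some unrevealed flat $V_j$ and some $i'\in[k]$. Thus $y_i=\one\{\ell_j\in B\}$, with $B=\{a:a_{i'}\ne\ell_{j,i'}(x^*)\}$. All the forms of $\ell_j$ are in $A$, so Lemma~\ref{LEM:parallel} gives
$$\sum_{a\in B}\min\big(1,\delta_a/h(r)\big)\ge1\,.$$
We reveal $\eps_j$. The index $j$ is determined by the shifts already revealed, and $\ell_j(x^*)\notin B$. By independence, each $a\in B$ has conditional probability at least $p$. Since $A_t\subset A$, we have $r_{t-1}-r_t\ge\delta_{\eps_j}$. The drift condition of Lemma~\ref{LEM:drift} therefore holds.

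\emph{Summing the gains.} The function $h$ is positive and nondecreasing. Using $D/d\le k$,
$$\sum_{u=1}^{N_D}\frac{2kn}{d\,u^{d/D}}\le\frac{2kn}d\cdot\frac D{k-1}\,N_D^{(k-1)/D}\le4kn\Big(\frac{en}D\Big)^{k-1}\,.$$
Comparison with an integral, with $N_D\le2^n$ and $n\ge2$, gives
$$\sum_{u=1}^{N_D}\frac1{u\log(nu)}\le\frac1{\log n}+\log(1+n)\le2\log(2n)\,.$$
Hence $H\le4kn(en/D)^{k-1}+8n\log^2(2n)\le ps/2$, and Lemma~\ref{LEM:drift} proves the first statement.

\emph{Uniform directions.} Under $\Pp$, apply the first statement conditionally on $x^*$ and the directions. If at most $s\le m/2$ flats are unresolved, then $v=\hat x-x^*$ satisfies $\ell_j(v)=0$ for at least $m/2$ indices. For a fixed $v\ne0$, these events are independent, each of probability $(2^{n-k}-1)/(2^n-1)\le1/4$. By Hoeffding's inequality and a union bound, such a nonzero $v$ exists with probability at most $2^ne^{-m/8}$. This tends to $0$, since $m/n\to\infty$.
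\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:light}]
Let $K=(en/D)^k\ge e^k$. Then $m_D\le17\cdot2^kDK\le17DK^2$, and the number of ways to remove $D$ flats is at most $(em_D/D)^D\le(17eK^2)^D$. With Lemma~\ref{LEM:compute}, this gives the running time. If a point lies on at most $D$ of the flats, some removal leaves a satisfiable instance, and the test accepts.

By the tower property, any fixed subsequence of the flats satisfies \eqref{EQ:class}. Theorem~\ref{THM:main} and a union bound give
$$\Pn(\tilde\psi_D=1)\le(17eK^2)^De^{-2DK}\le e^{-DK/2}\le e^{-n}\,.$$
Here we used $\log(17eK^2)\le3K/2$ for $K\ge e^2$, and $DK\ge e^kn$.

Under $\Ppp$, each flat independently contains the planted point with probability $(1-\pi)2^{-k}$. The probability that at least $D$ of the first $m_D$ flats do so is at most
$$\binom{m_D}D\big((1-\pi)2^{-k}\big)^D\le\big(17eK(1-\pi)\big)^D\le2^{-D}\,.\qedhere$$
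\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:LPN}]
Draw batches of $k$ pairs until the forms $\varphi=(\varphi_1,\ldots,\varphi_k)$ are linearly independent. Each batch succeeds with probability greater than $1/4$, and this conditioning does not affect the noise. Let $\bar b=(b_1+1,\ldots,b_k+1)$. Draw $M$ uniformly in $\mathbf{GL}_k(\F)$, and return $\ell=M\varphi$ and $\eps=M\bar b$.

If the $b_i$ are uniform, the result has law $q_0$. Otherwise $\eps-\ell(x)=Mv$, where $v=(\xi_1+1,\ldots,\xi_k+1)$. The direction $\ell$ is uniform and independent of $(M,v)$. The vector $Mv$ is zero with probability $\eta^k=(1-\pi_0)2^{-k}$, and is otherwise uniform among nonzero vectors. This is the law $q_{x,\pi_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:LPN}]
Let $\pi_0=1-(2\eta)^k\ge3/4$, $w=\pi/\pi_0$ and $L=w+|1-w|$. For all $x$,
\begin{equation}
\label{EQ:signed}
q_{x,\pi}=w\,q_{x,\pi_0}+(1-w)\,q_0\,.
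\end{equation}
Generate $m$ signed flats independently. With probability $w/L$, use Lemma~\ref{LEM:LPN} and the sign $+1$. Otherwise, draw from $q_0$ and use the sign of $1-w$. Translate all the flats by one uniform $z\in\F^n$, replacing $\eps_j$ with $\eps_j+\ell_j(z)$. Let $V$ be the resulting instance, $\chi$ the product of the signs, and
$$Y=L^m\,\chi\,\psi(V)\,.$$

If the oracle has secret $x$, expanding the $m$-th tensor power of \eqref{EQ:signed} shows that $\E[Y\mid z]=q_{x+z,\pi}^{\otimes m}(\psi=1)$. Hence $\E Y=\Ppp(\psi=1)\ge2/3$. If the oracle is uniform, the same expansion of $wq_0+(1-w)q_0=q_0$ gives $\E Y=\Pu(\psi=1)\le1/3$.

In both cases $Y^2\le L^{2m}$. We average $\lceil108L^{2m}\rceil$ independent copies of $Y$ and compare the result with $1/2$. By Chebyshev's inequality, the error is at most $1/3$. The bound on the time follows from
$$L=1+\frac{2[\pi-\pi_0]_+}{\pi_0}\le\exp\big(4[\pi-\pi_0]_+\big)\,,\qquad\pi-\pi_0=(2\eta)^k-(1-\pi)\,.\qedhere$$
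\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:tight}]
For the upper bound, apply Theorem~\ref{THM:light} with $D=\lceil C_k\Lambda\rceil$, where $C_k^{k-1}\ge17(2e)^k$ and $C_k^k\ge100e^k$. Then $m\ge m_D$, the condition on $\pi$ holds, $D\to\infty$, and $D\le n$ for large $n$.

For the lower bound, let a test run in time $T$. Write $\Lambda_1=(n^k/m)^{1/(k-1)}$ and $\Lambda_2=n(1-\pi)^{1/k}$. If $\Lambda_2\ge\Lambda/2$, take $\eta=\Lambda_2/(2n)$. This rate is in the range of (L), and $(2\eta)^k=1-\pi$. Theorem~\ref{THM:LPN} gives
$$(T+m)\,n^{O(1)}\ge e^{c\Lambda/4}\,.$$
Otherwise $\Lambda_1\ge\Lambda/2$. Fix $\kappa\in(0,1)$ with $2^{k+3}\kappa^{k-1}\le c/2$, and take $\eta=\kappa\Lambda_1/n$, which is also in the range of (L). Since $m=n^k/\Lambda_1^{k-1}$,
$$8m(2\eta)^k=2^{k+3}\kappa^k\Lambda_1\le c\eta n/2\,.$$
Theorem~\ref{THM:LPN} gives $(T+m)\,n^{O(1)}\ge e^{c\kappa\Lambda/4}$. In both cases, $m\le n^{O(1)}$ and $\Lambda/\log n\to\infty$ imply that $T\ge\exp(\Omega(\Lambda))$.
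\end{proof}

\end{document}
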